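# How many lists does similarity search via median scores need?

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical algorithms and problems].

**General Terms:** Algorithms, theory.

**Keywords:** Nearest neighbor, score aggregation, median, lower bounds.

This note determines, up to factors of $\log(1/\epsilon)$, how many sorted lists the median of projection scores needs in order to find a $1+\epsilon$ nearest neighbor. The projections may be arbitrary, but are chosen without seeing the data. The bounds match for each small fixed $\epsilon$ and all sufficiently large $n$ and $d$.

Fagin, Kumar and Sivakumar [6] proposed sorting the data along random lines and returning the point of least median rank. The corrigendum [1] refuted the guarantee for ranks and restored it for scores. Given $r_1,\dots,r_k\in\mathbb R^d$, let $M(x)$ be the median, meaning the $\lceil k/2\rceil$-th largest, of the numbers $|r_i\cdot x|$. On query $q$, the algorithm returns a point $p$ of the data set $D$ that minimizes $M(p-q)$. Theorem 2.1 of [1], which builds on Indyk's estimator [9], says the following.

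> *With $k=O(\epsilon^{-2}\log n)$ independent Gaussian vectors, for any set of at most $n$ points and any query, the answer is a $1+\epsilon$ nearest neighbor with probability at least $1-1/n$.*

Let $k^*(n,d,\epsilon)$ be the least $k$ for which some joint distribution of $r_1,\dots,r_k$ gives this guarantee, however ties are broken. Put
$$L=\ln(1/\epsilon),\qquad t=\min\{d,\ln n\},\qquad m=\operatorname{median}\{t/\epsilon,\ d,\ t/\epsilon^2\}.$$

**Main Theorem.** *Let $\epsilon$ be smaller than a suitable absolute constant. For all $n\ge3$ and $d\ge1$, we have $k^*=O(L^2\sqrt{tm}/\epsilon)$. There is also a $t_0(\epsilon)$ such that $k^*\ge L^{-30}\sqrt{tm}/\epsilon$ whenever $t\ge t_0(\epsilon)$.*

The formula has four regimes.

| Dimension | $\sqrt{tm}/\epsilon$ |
|---|---|
| $d\ge\epsilon^{-2}\ln n$ | $\epsilon^{-2}\ln n$ |
| $\epsilon^{-1}\ln n\le d\le\epsilon^{-2}\ln n$ | $\epsilon^{-1}\sqrt{d\ln n}$ |
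| $\ln n\le d\le\epsilon^{-1}\ln n$ | $\epsilon^{-3/2}\ln n$ |
| $d\le\ln n$ | $\epsilon^{-3/2}d$ |

The construction for the last row serves all data sets and all queries at once. For that task, as $d\to\infty$, the optimal number of lists per dimension is therefore $\epsilon^{-3/2}$, up to powers of $L$. The hypothesis $t\ge t_0(\epsilon)$ cannot be dropped: Section 3 gives a better construction for $d\le\exp(\epsilon^{-c})$.

The best earlier upper bound we know is $O(t/\epsilon^2)$. It combines [1] with a VC-dimension argument of the kind Kleinberg [12] used to handle all queries. The same exponent 2 appears in Gordon's bound for the $\ell_1$ norm of the scores [7]. Discrepancy methods improve that exponent in fixed dimension, but by an amount that vanishes as $d$ grows [4, 15]. Lower bounds for linear dimension reduction, such as [11], necessarily stop at $k=d$. Approximating a ball by a weighted vote of halfspaces was studied by Cheang and Barron [5].

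Our construction borrows dithered rounding [8], and our lower bound borrows the idea of averaging over scales from discrepancy theory [13]. We prove the lower bound first and then give the algorithms.

Throughout, $\epsilon$ is small, $c,C>0$ denote absolute constants, and $|x|$ is the Euclidean norm. The letters $g,g',g''$ denote independent standard Gaussian vectors, and $\gamma$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

## 1. A LOWER BOUND

**Theorem 1.1.** *If $t\ge t_0(\epsilon)$, then $k^*\ge L^{-30}\sqrt{tm}/\epsilon$.*

Informally, the vectors face two opposing constraints. The number of scores exceeding 1 is a step function. Its jumps can smooth one another out only if many vectors are strongly correlated. But a query that points along a group of correlated vectors saturates the whole group. Claim 1.4 uses such queries to bound the correlations. Claims 1.6 and 1.7 show that this bound leaves the count too rough.

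In this section, $o(\cdot)$ and $O_\epsilon(\cdot)$ refer to $d\to\infty$ with $\epsilon$ fixed, uniformly in all other parameters.

Restricting the data to a subspace of dimension $\min\{d,\lfloor t/\epsilon^2\rfloor\}$ changes $m$ by at most a factor of 2. So we may assume that $\epsilon^2d\le t\le d$ and $m=\max\{d,t/\epsilon\}$. Suppose for a contradiction that $k\le L^{-29}\sqrt{tm}/\epsilon$. In particular, $k\le d/\epsilon^2$.

Take $q=0$ and $D=\{x,(1+2\epsilon)y\}$, where $x,y$ are independent random unit vectors. By averaging, some fixed $r_1,\dots,r_k$ satisfy $\Pr[M(x)\ge(1+2\epsilon)M(y)]\le e^{-t}$. A median of $M$ over the sphere is then positive, and we scale it to $1/\sqrt d$. It follows that $M(x)$ is within a factor $1+2\epsilon$ of $|x|/\sqrt d$ outside a cone $\mathcal B$ of Gaussian measure at most $4e^{-t}$.

Let $\tau=\lceil k/2\rceil$. Discard any zero vectors, decreasing $k$ but keeping $\tau$. Write $r_j=u_j/\theta_j$ with $|u_j|=1$ and $\theta_j>0$, and set $F(x)=\#\{j:|u_j\cdot x|>\theta_j\}$. For $x\notin\mathcal B$,
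$$|x|^2\ge(1+5\epsilon)d\ \Rightarrow\ F(x)\ge\tau,\qquad |x|^2\le(1-5\epsilon)d\ \Rightarrow\ F(x)<\tau.\tag{1}$$

We will test (1) on perturbed Gaussians. If $\|E\|\le1/2$, direct integration shows that the density $f$ of $N(y,\mathrm{Id}+E)$ relative to $N(0,\mathrm{Id})$ satisfies
$$\mathbb E f(g)^2\le\exp(\|E\|_F^2+2|y|^2).\tag{2}$$
When the exponent is at most $t/2$, Cauchy–Schwarz shows that this law, and any dilation of it, gives $\mathcal B$ probability $o(1)$.

Define
$$h_j(w)=\Pr[\sqrt w\,|\gamma|>\theta_j],\qquad a_j=h_j'(1)=\theta_j\phi(\theta_j),\qquad W=\sum_ja_j\le k.$$
Call $j$ *regular* if $\theta_j\le10\sqrt L$. Treating regular and other indices separately gives
$$ca_j-\epsilon^{10}\le h_j'(w)\le Ca_j+\epsilon^{10}\qquad\text{for }|w-1|\le1/L.\tag{3}$$

**Claim 1.2.** $W\ge\epsilon^3d$.

*Proof.* Let $\bar h_j=1-h_j$. In both cases $\theta_j\le1$ and $\theta_j>1$, we have
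$$\bar h_j(1-6\epsilon)\ln\frac1{\bar h_j(1+6\epsilon)}\le C(La_j+\epsilon^{10}).$$
Let $S=\{j:\sqrt{1-6\epsilon}\,|u_j\cdot g|\le\theta_j\}$. By (1) and Markov's inequality, some outcome has $k-|S|<\tau$ and
$$\prod_{j\in S}\bar h_j(1+6\epsilon)\ge\exp(-C(LW+\epsilon^{10}k)).$$
Šidák's inequality [14] says that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the last display is a lower bound on $\Pr[F(\sqrt{1+6\epsilon}\,g')<\tau]$. By (1), that probability is at most $5e^{-c\epsilon^2d}$. Since $\epsilon^{10}k\le\epsilon^8d$, the claim follows. □

From now on, errors of size $O(\epsilon^{10}k)$ or $o(d)$ are negligible compared with $\epsilon W$.

Let $\Pi$ project onto the eigenvectors of $\sum_j(a_j/W+1/k)u_ju_j^T$ with eigenvalue at most $L^4/d$. This matrix has trace 2, so $\Pi$ has corank at most $2d/L^4$. Put $v_j=\Pi u_j$ and $\rho_{ij}=v_i\cdot v_j=v_i\cdot u_j$. Then
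$$\Big\|\sum_jv_jv_j^T\Big\|\le L^4k/d=O_\epsilon(1),\qquad\Big\|\sum_ja_jv_jv_j^T\Big\|\le L^4W/d.\tag{4}$$

**Claim 1.3.** $\sum_ja_j|u_j-v_j|^2\le CW/L^2$.

*Proof.* Let $\delta=\epsilon L^2/4$, and let $X$ be a centered Gaussian with covariance $(1-7\epsilon)(\mathrm{Id}+\delta(\mathrm{Id}-\Pi))$. With probability $1-o(1)$ we have $|X|^2\le(1-5\epsilon)d$ and, by (2), $X\notin\mathcal B$. Hence
$$\sum_jh_j\big((1-7\epsilon)(1+\delta|u_j-v_j|^2)\big)\le\tau+o(d)\le\sum_jh_j(1+6\epsilon)+o(d).$$
By (3), $\delta\sum_ja_j|u_j-v_j|^2\le C\epsilon W$. □

**Claim 1.4.** *There is an $\eta=o(1)$ with $1/\eta=d^{o(1)}$ such that the sums $T_i=\sum_{j:|\rho_{ij}|>\eta}\rho_{ij}^2$ satisfy $\sum_ia_iT_i\le CL^6Wk/m$.*

*Proof.* Let $R=\lfloor\sqrt{\ln d}\rfloor$. By (4), $\sum_{i,j}\rho_{ij}^2=O_\epsilon(d)$. So among the intervals $(R^{-2l-2},R^{-2l}]$, $1\le l\le R$, there is one in which the values $|\rho_{ij}|$ contribute $o(d)$ to this sum. Call it $(\eta,R^2\eta]$. If $m=d$, the claim follows from (4), so let $m=t/\epsilon$.

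Set $B=1/(R\eta)$ and $Q=\lfloor t/(L^6B^2)\rfloor$. Let $Y=B\sum_{l\le Q}\gamma_lv_{j_l}$, with independent normals $\gamma_l$ and independent uniform indices $j_l$. Its covariance is $\Sigma=\lambda\sum_jv_jv_j^T$, where $\lambda=QB^2/k$. We have $\|\Sigma\|\le L^{-2}$ and $\operatorname{tr}\Sigma\le t/L^6$. Also
$$\operatorname{Var}|Y|^2\le3QB^4+2Q^2B^4L^4/d=o(d^2).$$

Let $Y'\sim N(0,\Sigma)$ and $w=1-\operatorname{tr}\Sigma/d$, and put
$$X=\sqrt{w+6\epsilon}\,g+Y,\qquad X'=\sqrt{w-6\epsilon}\,g+Y'.$$
Their squared norms concentrate at $(1+6\epsilon)d$ and $(1-6\epsilon)d$. Conditioning on $Y$ or $Y'$ and using (2), both avoid $\mathcal B$ with probability $1-o(1)$. Therefore $\mathbb EF(X')\le\mathbb EF(X)+o(d)$.

With $w_i=w+u_i^T\Sigma u_i$, we have $\mathbb EF(X')=\sum_ih_i(w_i-6\epsilon)$. Given the indices $j_l$, the variable $u_i\cdot X$ is normal with variance $w+6\epsilon+B^2\sum_l\rho_{ij_l}^2$. This sum has three parts.

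- The terms with $|\rho_{ij_l}|\le\eta$ have total mean $u_i^T\Sigma u_i-\lambda T_i$ and total variance at most $R^{-2}$.
- The terms with $\eta<|\rho_{ij_l}|\le R^2\eta$ have total mean $o(d)$ after summing over $i$, since $\lambda\le\epsilon^{-3}$.
- Each remaining term exceeds $R^2$, so any occur with probability at most $R^{-2}$.

The $h_i$ are bounded and uniformly Lipschitz on $[1/2,\infty)$. Thus
$$\mathbb EF(X)=\sum_ih_i(w_i+6\epsilon-\lambda T_i)+o(d).$$
Now (3) gives $\lambda\sum_ia_iT_i\le C\epsilon W$, and $\lambda\ge t/(2L^6k)$. □

Set $T=L^7k/m$. By Claims 1.2–1.4, at least half of the weight $W$ lies on indices with
$$T_i\le T,\qquad|u_i-v_i|^2\le1/L,\qquad\epsilon^{10}\le\theta_i\le10\sqrt L.$$
Among them, choose a set $I$ of weight at least $cW/L$ whose thresholds lie in one interval $[\theta,2\theta]$. For $i\in I$ we have $T\ge\rho_{ii}^2\ge1/2$. Put $\sigma=\theta/(TL^3)$, so that $\epsilon^{13}\le\sigma\le1/L$.

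We now examine $F$ at each scale $s\in[\sigma,1/L]$. Let $p_{j,s}(z)=\Pr[|z+s\gamma|>\theta_j]$. For $l=1,2,3$,
$$|p_{j,s}^{(l)}(z)|\le Cs^{-l}\exp\big(-(|z|-\theta_j)^2/(4s^2)\big).\tag{5}$$

**Lemma 1.5.** *Let $X\sim N(0,(1-s^2)\mathrm{Id})$, and let $y$ be a random vector, possibly dependent on $X$. Suppose that the event $\mathcal G=\{|y|^2\le t/8,\ |X\cdot y|\le\epsilon d\}$ has probability at least $1-\epsilon^{20}$. Suppose also that $\mathbb E(u_j\cdot y)^2\le1$ and $\Pr[|u_j\cdot y|>1]\le\epsilon^{20}$ for every $j$. Then*
$$\mathbb E\Big|s\sum_{j\text{ regular}}p_{j,s}'(u_j\cdot X)\,u_j\cdot y\Big|\le CL^3\epsilon W.$$

*Proof.* On $\mathcal G$, put $\delta=|y|^2/d\le1/8$. For $\lambda\in[-1,1]$ and $g'$ independent of $(X,y)$, let
$$X_\lambda=X+s\lambda y+s\sqrt{1-\lambda^2\delta}\,g'.$$
Given $(X,y)$, compare $X_\lambda$ with $X+sg'$ using (2). The exponent is at most $3t/8$, and $X+sg'$ is a standard Gaussian. So, apart from an event of probability $o(1)$, we have $X_\lambda\notin\mathcal B$ and $|X_\lambda|^2/d\in[1-\epsilon,1+\epsilon]$.

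By (1), both $\tau$ and $F(X_\lambda)$ then lie between $F((1-4\epsilon)X_\lambda)$ and $F((1+4\epsilon)X_\lambda)$. Consequently
$$|F(X_\lambda)-\tau|\le\#\{j:\big||u_j\cdot X_\lambda|-\theta_j\big|\le5\epsilon\theta_j\}.$$

Let $K$ be the set of regular $j$ with $|u_j\cdot y|\le1$. Indices outside $K$ contribute $O(\epsilon^{10}k)$ in expectation, both to $F(X_\lambda)$ and to the right side. For $j\in K$, the conditional density of $u_j\cdot X_\lambda$ at $z$ is at most $(C/s)\exp(-(z-u_j\cdot X)^2/(4s^2))$. Its average over $X$ is at most $C$ times the density of $N(0,1+s^2)$. Hence $j$ contributes $O(\epsilon a_j)$ to the right side in expectation. Thus the function
$$\Psi(\lambda)=\sum_{j\in K}\sum_\pm\Phi\Big(\frac{\pm u_j\cdot(X+s\lambda y)-\theta_j}{s\sqrt{1-\lambda^2\delta}}\Big)-\tau$$
satisfies $\mathbb E[1_{\mathcal G}|\Psi(\lambda)|]\le C\epsilon W$ for each $\lambda\in[-1,1]$.

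For complex $|\lambda|\le1$, every argument $z$ of $\Phi$ satisfies $|\operatorname{Im}z|\le|\operatorname{Re}z|/2+2$, and $\Phi$ is bounded on that region. So $\Psi$ is analytic and $O(k)$ on the unit disc. Its Taylor polynomial of degree $\lceil15L\rceil$ is therefore within $O(\epsilon^{10}k)$ of it on $[-1/2,1/2]$.

A polynomial $P$ of degree $l$ satisfies $|P'(0)|\le Cl^3\int_{-1/2}^{1/2}|P|$, by expansion in Legendre polynomials. Hence $\mathbb E[1_{\mathcal G}|\Psi'(0)|]\le CL^3\epsilon W$. Finally, $\Psi'(0)$ is the sum in the lemma restricted to $K$. By Cauchy–Schwarz, the omitted indices and the complement of $\mathcal G$ contribute $O(\epsilon^{10}k)$. □

Let $Z\sim N(0,(1-2s^2)\mathrm{Id})$. For $i\in I$, let $J_i$ be the set of regular $j$ with $|\rho_{ij}|>\eta$. Define
$$\omega_j=e^{-(|u_j\cdot Z|-\theta_j)^2/(8s^2)},\qquad\ell_i=1+\sum_{j\in J_i}\rho_{ij}^2\omega_j,\qquad\Delta_i=s^3\sum_{j\in J_i}\rho_{ij}^3\,p'''_{j,\sqrt2s}(u_j\cdot Z).$$
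Here $\Delta_i$ measures the roughness of $F$ in direction $v_i$, and $\ell_i$ counts the nearby jumps responsible for it. By (5), $|\Delta_i|\le C\ell_i$. Complete $Z$ to a standard Gaussian $x=Z+\sqrt2s\,g''$, and write $\mathbb E_i$ for expectation conditioned on $u_i\cdot x=\theta_i$.

**Claim 1.6.** *For every $s\in[\sigma,1/L]$,*
$$\sum_{i\in I}\phi(\theta_i)\,\mathbb E_i\big[|\Delta_i|/\ell_i\big]\le CL^{-3}\sum_{i\in I}\phi(\theta_i).$$

**Claim 1.7.** *For every $i\in I$, we have $\int_\sigma^{1/L}\mathbb E_i\big[|\Delta_i|/\ell_i\big]\,ds/s\ge c/L$.*

Since $\int_\sigma^{1/L}ds/s\le13L$, these claims contradict each other for small $\epsilon$. Theorem 1.1 follows once we prove them.

*Proof of Claim 1.6.* For $i\in I$, put $\alpha_i=e^{-(u_i\cdot Z-\theta_i)^2/(4s^2)}\le\omega_i$. Let $A=\sum_{i\in I}\alpha_i$ and $\mu=\mathbb EA$. Bayes' rule gives, for every bounded $f$,
$$\mathbb E[\alpha_if(Z)]=2\sqrt\pi\,s\,\phi(\theta_i)\,\mathbb E_if(Z).$$
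So we must show that $\mathbb E\sum_{i\in I}\alpha_i|\Delta_i|/\ell_i\le C\mu/L^3$. The same identity gives
$$\mu\ge\frac{csW}{L\theta}\ge\frac{cWm}{L^{11}k}.\tag{6}$$
In particular, errors $o(d)$ are also $o(\mu)$.

Call a pair $i,j$ *weak* if $|\rho_{ij}|\le\eta$. A weak pair in $I$ has $|u_i\cdot u_j|\le2/L$ and $\theta_i\theta_j\le100L$. The formula for the bivariate normal density then gives
$$\mathbb E[\alpha_i\alpha_j]\le C\,\mathbb E\alpha_i\,\mathbb E\alpha_j.\tag{7}$$
Only $O_\epsilon(d/\eta^2)=o(d^2)$ pairs are not weak, so $\mathbb EA^2\le C\mu^2$. The event $A>L^3\mu$ therefore contributes at most $C\mu/L^3$ to the expectation we are bounding.

We now build a direction $y$ for Lemma 1.5, with $X=Z+sg$. Set
$$\beta_i=\alpha_i\operatorname{sign}(\Delta_i)/\ell_i,\qquad y_0=\sum_{i\in I}\beta_i\big((v_i\cdot g)^2-|v_i|^2\big)v_i.$$
Given $Z$, the covariance of $y_0$ is $\Gamma=2\sum_{i,j\in I}\beta_i\beta_j\rho_{ij}^2v_iv_j^T$. Separating out the weak pairs gives $\operatorname{tr}\Gamma\le2A+o(d)$.

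Let $V=\sum_{i\in I}\alpha_iv_iv_i^T$. By Cauchy–Schwarz and (4), the weak pairs contribute to $\operatorname{tr}(V\Gamma)$ at most
$$2\Big(\eta^2\sum_{i,j}\rho_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}(v_i^TVv_j)^2\Big)^{1/2}=o(d).$$
For the other pairs, use $2|v_i^TVv_j|/(\ell_i\ell_j)\le v_i^TVv_i/\ell_i^2+v_j^TVv_j/\ell_j^2$. They contribute at most
$$2\sum_{i\in I}\frac{\alpha_i}{\ell_i}v_i^TVv_i\le2A+2\sum_{\text{weak }i,j\in I}\alpha_i\alpha_j\rho_{ij}^2.$$
Since $\mathbb E\alpha_j\le Csa_j/\theta$, equations (4), (6) and (7) give $\mathbb E\operatorname{tr}(V\Gamma)\le C\mu(1+L^5\mu/d)$.

Let $\Lambda=L^{11}(1+\mu/t)$, and let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $\Lambda$. Then $\sum_i\alpha_i|v_i-Pv_i|^2\le\operatorname{tr}(V\Gamma)/\Lambda$, and Cauchy–Schwarz yields
$$\mathbb E\sum_{i\in I}\alpha_i|v_i-Pv_i|\le C\mu/L^3.\tag{8}$$

Take $y=Py_0/(L^3\sqrt\Lambda)$ if $A\le L^3\mu$, and $y=0$ otherwise. Given $Z$, its covariance has norm at most $L^{-6}$ and trace at most $tL^{-6}$. By hypercontractivity [10], a scalar or vector-valued quadratic polynomial $f$ satisfies $\Pr[|f(g)|>\lambda(\mathbb E|f(g)|^2)^{1/2}]\le Ce^{-c\lambda}$. This verifies the hypotheses of Lemma 1.5 on $|y|$ and $u_j\cdot y$.

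Next, $\mathbb E(Z\cdot y)^2\le d$. The polynomial $g\cdot y$ is odd in $g$, and by (4) its gradient has second moment $O_\epsilon(d)$. The Gaussian Poincaré inequality gives $\mathbb E(g\cdot y)^2=O_\epsilon(d)$. So the hypothesis on $X\cdot y$ holds too.

Integrating by parts twice in $g$,
$$\mathbb E_g\Big[s\sum_{j\text{ regular}}p_{j,s}'(u_j\cdot X)\,u_j\cdot Py_0\Big]=\sum_{i\in I}\beta_i\,e_i\cdot Pv_i,$$
where
$$e_i=s^3\sum_{j\text{ regular}}\rho_{ij}^2\,p'''_{j,\sqrt2s}(u_j\cdot Z)\,v_j.$$
Here we used that $Pv_i$ lies in the range of $\Pi$. By (4), the terms of $e_i$ with $j\notin J_i$ sum to a vector of length $O_\epsilon(\eta)=o(1)$. The other terms sum to a vector of length at most $C\ell_i$, whose inner product with $v_i$ is $\Delta_i$. Thus
$$\sum_{i\in I}\beta_i\,e_i\cdot Pv_i\ge\sum_{i\in I}\alpha_i|\Delta_i|/\ell_i-C\sum_{i\in I}\alpha_i|v_i-Pv_i|-o(d).$$
Lemma 1.5 and (8) now give
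$$\mathbb E\sum_{i\in I}\alpha_i|\Delta_i|/\ell_i\le C\mu/L^3+CL^{12}\epsilon W\big(1+\sqrt{\mu/t}\big).$$
By (6), $W\le k$ and $t\le m$, the last term is at most $CL^{23}\mu\,\epsilon k/\sqrt{tm}\le C\mu/L^6$. □

*Proof of Claim 1.7.* Replacing $u_j$ by $-u_j$ changes neither $\Delta_i$ nor $\ell_i$, so assume $\rho_{ij}>0$ for $j\in J_i$. Fix $x$ with $u_i\cdot x=\theta_i$, and put $z_j=u_j\cdot x$.

Each $j\in J_i$ defines two *walls*, each of mass $\rho_{ij}^2$, at distances $|z_j-\theta_j|$ and $|z_j+\theta_j|$ from $x$. Call the first *aligned* if $\rho_{ij}\ge3/4$. All other walls are *unaligned*. Let
$$H=\max_{s\ge\sigma}\ \frac1s\,(\text{total mass of the walls within distance }s),$$
and let $s^*$ attain the maximum. A wall of mass at least $1/2$ passes through $x$. Hence $H\ge1/(2\sigma)\ge cTL^{5/2}$ and $s^*\le2T/H\le1/L$. Summing over dyadic ranges of distance gives
$$\sum_{\text{walls}}\text{mass}\cdot e^{-c\,\text{distance}^2/s^2}=O(sH)\qquad\text{for }s\ge\sigma.\tag{9}$$

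Let $U$ be the sum of $\text{mass}/\max\{\sigma,\text{distance}\}$ over the unaligned walls. Under our conditioning, $z_j$ is normal with mean $(u_i\cdot u_j)\theta_i$ and variance $1-(u_i\cdot u_j)^2$. Also $|u_i\cdot u_j-\rho_{ij}|\le L^{-1/2}$.

If $u_i\cdot u_j\le4/5$, then $z_j$ has bounded density. Otherwise only the second wall of $j$ is unaligned. Its distance is at least $\theta_i/4$ unless $z_j<\theta_i/4$, and in that range $z_j$ has density $O(1/\theta_i)$. Hence $\mathbb E_iU\le CTL(1+1/\theta)$. With probability at least $1/2$ we therefore have $U\le TL^2/\theta\le2H/L$. Fix such an $x$.

Put $\kappa=1-2s^2$ and $S=\sqrt{1-\kappa^2}\in[s,2s]$, and define
$$\nu(s)=\sum_{j\in J_i}\rho_{ij}^3\,p_{j,S}'(\kappa z_j)=\frac1S\sum_{j\in J_i}\rho_{ij}^3\Big[\phi\Big(\frac{\kappa z_j-\theta_j}S\Big)-\phi\Big(\frac{\kappa z_j+\theta_j}S\Big)\Big].$$
Replacing $z_j$ by $\kappa z_j$ turns a wall distance $r$ into one between $r/2-s$ and $r+s$. The aligned walls within distance $s^*$ have mass at least $s^*(H-U)$, and all negative terms come from unaligned walls. So
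$$\nu(s^*)\ge c(H-U)-CU\ge cH/2,\qquad\text{while}\qquad|\nu(1/L)|\le CTL\le CH/L^{3/2}.$$

Given $x$, the law of $Z$ is $N(\kappa x,2s^2\kappa\,\mathrm{Id})$, and $2s^2+2s^2\kappa=S^2$. The heat equation therefore gives
$$\nu'(s)=\frac{4\kappa}{s^2}\mathbb E[\Delta_i\mid x]-4s\sum_{j\in J_i}\rho_{ij}^3z_j\,p_{j,S}''(\kappa z_j).$$
Each $|z_j|$ is at most $10\sqrt L$ plus the distance to a wall of $j$. By (5) and (9), the second term is thus $O(H\sqrt L)$, and its integral is $O(H/\sqrt L)$. Hence
$$\int_\sigma^{1/L}\mathbb E\big[|\Delta_i|\mid x\big]\,\frac{ds}{s^2}\ge cH.$$

Minkowski's inequality, (9) and $sH\ge1/2$ give $\mathbb E[\ell_i^2\mid x]^{1/2}\le CsH$. Since $|\Delta_i|\le C\ell_i$, Cauchy–Schwarz gives
$$\mathbb E\big[|\Delta_i|\mid x\big]\le CsH\,\mathbb E\big[|\Delta_i|/\ell_i\mid x\big]^{1/2}.$$
Thus $\int_\sigma^{1/L}\mathbb E[|\Delta_i|/\ell_i\mid x]^{1/2}\,ds/s\ge c$. Apply Cauchy–Schwarz in $s$ and average over $x$. □

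## 2. A NEW CHOICE OF LISTS

To match the lower bound, we use few directions and repeat each at many lengths. We space the lengths so that the number of scores exceeding 1 in a direction is proportional to the *square* of the projection. For a tight frame, these squares add up to a fixed multiple of the squared distance. The only errors are then from truncation and rounding. Figure 1 gives the algorithm.

> **Preprocessing.** Input: $D\subset\mathbb R^d$, $\epsilon$, and a confidence parameter $h\ge1$.
>
> 1. Set $N=\max\{d,\lceil Ch/\epsilon\rceil\}$, $T=\lceil C\sqrt{h/N}/\epsilon\rceil$ and $B=\lceil CL\rceil$.
> 2. Draw an $N\times d$ standard Gaussian matrix $G$. Let $b_1,\dots,b_N$ be the rows of $G(G^TG/N)^{-1/2}$.
> 3. Draw independent uniform $\xi_1,\dots,\xi_N\in[0,1)$. Take the vectors $b_j\sqrt{T/(l-\xi_j)}$, for $j\le N$ and $l=1,\dots,TB$.
> 4. Add $NT(B-2)$ *padding* vectors, namely independent Gaussians multiplied by a sufficiently large number.
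> 5. Sort $D$ along each of these $k=2NT(B-1)$ vectors.
>
> **Query.** Given $q$, return a point $p\in D$ minimizing $M(p-q)$.

**Figure 1:** Median scores with repeated directions.

**Theorem 2.1.** *(i) For $h=C\ln n$, the algorithm returns a $1+O(\epsilon)$ nearest neighbor with probability at least $1-1/n$.*

*(ii) For $h=CdL$, some fixed choice of the vectors does so for all data sets and all queries.*

*Proof.* Put $w_j=(b_j\cdot x)^2$, so that $\sum_jw_j=N|x|^2$. Say that $r$ *fires* if $|r\cdot x|\ge1$. With $\chi(w)=\min\{w,B\}$, the number of vectors from step 3 that fire is
$$F_0(x)=\sum_j\lfloor T\chi(w_j)+\xi_j\rfloor.$$
For fixed $|x|\le2$ and fixed real $\zeta$, each of the following fails with probability at most $e^{-h}$:
$$\sum_j(w_j-B)_+\le\epsilon N,\tag{10}$$
$$\Big|\sum_j\big(\lfloor T\chi(w_j)+\zeta+\xi_j\rfloor-T\chi(w_j)-\zeta\big)\Big|\le\epsilon TN.\tag{11}$$

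For (10), the vector $(b_j\cdot x)_j$ is distributed as $|x|\sqrt N\,g/|g|$ with $g\in\mathbb R^N$. Thus $w_j\le16g_j^2$ for all $j$, except with probability $e^{-cN}$. Moreover,
$$\mathbb E\exp\big((16\gamma^2-B)_+/64\big)\le1+\sqrt2e^{-B/64}\le1+\epsilon/128.$$
Markov's inequality bounds the remaining failure probability by $e^{-\epsilon N/128}$.

For (11), condition on $G$. The summands are independent, centered, and bounded by 1. Hoeffding's inequality bounds the failure probability by $2e^{-\epsilon^2T^2N/2}$.

We have $M(x)\ge1$ exactly when $F_0(x)$, minus the number of padding vectors that do not fire, is at least $TN$. Suppose this difference equals $TN(|x|^2+O(\epsilon))$ at the two points $x=(1\pm C'\epsilon)u$, where $u$ is a unit vector and $C'$ is a large constant. Then $M(u)=1+O(\epsilon)$, by homogeneity.

For (i), apply (10) and (11), with $\zeta=0$, to these two points for each direction $u=(p-q)/|p-q|$. If the padding vectors are long enough, they all fire at a given such point with probability at least $1-e^{-h}$. A union bound finishes this case.

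For (ii), take a $\delta$-net of the ball of radius 2, with $\delta=\epsilon^2/(TB)$. It has $e^{O(dL)}$ points. So some outcome satisfies (10) and (11) on the whole net, for $\zeta=\pm\epsilon$.

If $x'$ is a net point within $\delta$ of $x$, then $\sum_j|w_j-w_j'|\le4\delta N$. Hence (10) holds at $x$ up to a constant factor. Also, $T|\chi(w_j)-\chi(w_j')|\le\epsilon$ for all but $O(\delta TN/\epsilon)$ indices. Each exceptional index changes the count by $O(TB)$, for a total of $O(\epsilon TN)$. Sandwiching the other terms between those for $\zeta=\pm\epsilon$ gives
$$F_0(x)=T\sum_j\chi(w_j)+O(\epsilon TN)\qquad\text{for all }|x|\le2.\tag{12}$$

Finally, any $d$ padding vectors are linearly independent almost surely. If they are long enough, fewer than $d\le\epsilon N$ of them fail to fire at any $x$ with $|x|\ge1/2$. □

The number of lists is $k=O(L(N+\sqrt{hN}/\epsilon))$. After rescaling $\epsilon$ by a constant, the upper bound of the Main Theorem follows from part (ii) when $d\le\ln n$, from part (i) when $\ln n\le d\le\epsilon^{-2}\ln n$, and from [1] otherwise.

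## 3. MODERATE DIMENSION

Claim 1.4 needed a range of correlations that the vectors hardly use. At the price of a power of $\log d$, one can use every range and thereby recover what truncation loses.

**Theorem 3.1.** *For every $d$ there are $d\,\epsilon^{-4/3}\log^{O(1)}(d/\epsilon)$ vectors for which the median of scores returns a $1+\epsilon$ nearest neighbor for all data sets and all queries.*

In particular, Theorem 1.1 requires $t_0(\epsilon)\ge\exp(\epsilon^{-c})$.

The proof uses two known facts. First, let $V_s$ be a compound Poisson process of rate 1 with nonnegative jumps of mean $v<a$. The probability that $V_s\le as$ for all $s$ is $1-v/a$, by Takács's ballot theorem [16]. The Wiener–Hopf formula [2, Ch. VI] expresses the same probability as $\exp(-\int_0^\infty\Pr[V_s>as]\,ds/s)$. Hence
$$\int_0^\infty\Pr[V_s>as]\,\frac{ds}s=-\ln(1-v/a).\tag{13}$$
Second, take $K$ independent samples and a family of sets of VC dimension $O(d)$. With probability at least $9/10$, every set whose expected count is $\mu$ has count $\mu+O(\sqrt{\mu d\ln K}+d\ln K)$ [3, §5].

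*Proof.* Let $\beta=\epsilon^{2/3}$, $B=\lceil C\ln(d/\epsilon)\rceil$, $h=dB$, $N=\lceil Ch/\beta\rceil$ and $T=\lceil C\sqrt\beta/\epsilon\rceil$. We may assume $\epsilon B^4\le\beta$, since otherwise Theorem 2.1(ii) suffices.

Draw the $b_j$ as in Figure 1. Consider $x$ with $v=|x|^2\in[1-\beta,1+\beta]$. For a uniform index $j$, let $w=(b_j\cdot x)^2$, $w^\circ=\min\{w,B\}$ and $v^\circ=\mathbb Ew^\circ$. We can fix the $b_j$ so that, for all such $x$:

- $v-v^\circ=O(\beta)$ and $\Pr[w>B]=O(\beta)$. This is (10) and the net argument, with $\beta$ and $B/2$ in place of $\epsilon$ and $B$.
- The distribution functions of $w$ and $\gamma^2$ differ by $O(\sqrt\beta)$. This follows from the VC bound for the rows of $G$, because the singular values of $G/\sqrt N$ are $1+O(\sqrt\beta)$ with high probability.

Let $V_s$, $V_s^\circ$ and $V_s^*$ have jumps distributed as $w$, $w^\circ$ and $\gamma^2$ respectively. Put
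$$\pi(s)=\Pr[\gamma^2V_s>B^3s,\ \gamma^2\le B],$$
with $\gamma$ independent of the process, and define $\pi^\circ$ likewise. By (13),
$$\int_0^\infty\pi(s)\,\frac{ds}s=f(v),\qquad\text{where } f(v)=\mathbb E\big[-\ln(1-v\gamma^2/B^3)\,1_{\gamma^2\le B}\big].$$
Here $f'(1)=\Theta(B^{-3})$ and $|f''|\le1$ on $[0,2]$. The event defining $\pi^\circ(s)$ needs more than $Bs$ jumps, so $\pi^\circ(s)\le e^{-Bs}$. Hence $\int_0^1\pi^\circ(s)\,ds/s=f(v^\circ)+O(\epsilon)$.

Define
$$\psi(z)=\int_0^1\Pr[\gamma^2(V_s^*+z)>B^3s,\ \gamma^2\le B]\,ds.$$
By time $s\le1$, two jumps exceeding $B$ occur with probability $O(s^2\beta^2)$, and exactly one occurs with probability $s\Pr[w>B]+O(s^2\beta^2)$. The distribution function of the sum of the other jumps is within $O(\sqrt\beta)$ of that of $V_s^*$. Therefore
$$\int_0^1(\pi(s)-\pi^\circ(s))\,\frac{ds}s=\mathbb E[\psi(w)-\psi(w^\circ)]+O(\beta^{3/2}).$$
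Set $\chi(z)=f'(1)\min\{z,B\}+\psi(\max\{z,B\})-\psi(B)$. Since $\beta^{3/2}=\epsilon$ and $f(v)-f(v^\circ)=f'(1)(v-v^\circ)+O(\beta^2)$, we obtain
$$\int_1^\infty\pi(s)\,\frac{ds}s=O(\beta),\qquad\mathbb E\chi(w)+\int_1^\infty\pi(s)\,\frac{ds}s=f'(1)\,v+O(\epsilon).\tag{14}$$

We realize both terms by vectors. The function $\chi$ is nondecreasing, bounded and $O(1)$-Lipschitz, with $\chi(0)=0$. For each $j$ and $l\ge1$, take $b_j/\sqrt z$, where $z$ is the least solution of $T\chi(z)+\xi_j\ge l$, if there is one. The proof of (12) applies unchanged, so $TN(\mathbb E\chi(w)+O(\epsilon))$ of these vectors fire.

Next draw $TNB$ further vectors independently. For each, choose $\ln s$ uniformly in $[0,B]$ and take $(B^3s)^{-1/2}\sum_l\gamma_lb_{j_l}$. The sum has a Poisson number of terms of mean $s$, with independent normals $\gamma_l$ and uniform indices $j_l$. The expected number that fire is
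$$TN\int_1^{e^B}\Pr[\gamma^2V_s\ge B^3s]\,\frac{ds}s=TN\Big(\int_1^\infty\pi(s)\,\frac{ds}s+O(\epsilon)\Big).$$
Here we used $\Pr[\gamma^2>B]\le2e^{-B/2}$ and Chebyshev's bound $\pi(s)\le4N/s$. By the VC bound and (14), some outcome has error $O(\sqrt{\beta TNh}+h)=O(\epsilon TN)$ for all the $x$ under consideration.

In total, $TN(f'(1)|x|^2+O(\epsilon))$ vectors fire. Pad as in Section 2, so that the median reaches 1 at the count $\lfloor TNf'(1)\rfloor$. Testing at $|x|^2=1\pm C\epsilon B^3$ gives $M(u)=1+O(\epsilon B^3)$ for all unit vectors $u$. We have used $O(TNB)=O(dB^2\epsilon^{-4/3})$ vectors. Dividing $\epsilon$ by a power of $\ln(d/\epsilon)$ completes the proof. □

We close with two remarks. First, Section 1 never uses the value of $\tau$, so its bound holds for every fixed order statistic of the scores. It does not extend to all aggregation functions, since the $\ell_2$ norm of the scores needs only $d$ lists. Second, we have not determined $k^*$ for $t<t_0(\epsilon)$. In particular, we do not know whether the exponent $4/3$ in Theorem 3.1 is optimal.
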